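\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\QED}{\hspace*{\fill}$\blacksquare$}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Limits of Distributed Blind Calibration over Time-Varying Lossy Links: Sensor Mismatch and Network Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blind calibration algorithm of Stankovi\'c, Stankovi\'c and Johansson converges for arbitrarily different sensors if every link delivers messages with a constant probability. In this paper the delivery probabilities may vary in time within $[p,1]$, where $0<p<1$, and the largest sensor mismatch $\epsilon^*$ for which convergence survives all such variations is estimated. The measured signal is i.i.d.\ with a finite fourth moment and positive variance, and does not have both zero mean and unit variance. It is proved that on every connected bidirectional graph with $n$ nodes, maximal degree $\Delta$ and diameter $D\ge5$,
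\[
cD^{-2}\big(p/(\Delta-1)\big)^{D}\le\epsilon^*\le Cn\,p^{cD},
\]
with constants depending only on the signal. Consequently, for any fixed $p<1$, the tolerance is $e^{-\Theta(n)}$ on lines and rings and $e^{-\Theta(\sqrt n)}$ on square grids. On a fixed complete graph with at least six nodes it is $p^{1+o(1)}$ as $p\to0$. The upper bounds come from examples with one imperfect sensor and a worst-case deterministic schedule of probabilities, under which the mean disagreement tends to infinity.
\end{abstract}

\section{Introduction}

Large \emph{wireless sensor networks} can seldom be calibrated one device at a time. \emph{Blind calibration} uses the redundancy among the readings in place of a known stimulus (see, \emph{e.g.}, \cite{bmep,balnow}). Stankovi\'c, Stankovi\'c and Johansson \cite{ssj} proposed a distributed gradient recursion in which each node corrects its gain and offset by comparing its output with those of its neighbors. Their Theorem~4 gives consensus, in the mean square sense and with probability one (w.p.1), under communication noise and outages. It allows arbitrarily different sensors, but requires each link to have a \emph{constant} delivery probability. Asynchronous versions followed \cite{async,survey}. To our knowledge, these analyses also keep the link statistics fixed.

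The obvious improvement would be to allow time-varying probabilities with a positive lower bound. For scalar consensus such variations are harmless \cite{moreau,huang}. In the calibration recursion, however, each node multiplies its mean update by its own positive definite matrix. This structure has been studied on fixed undirected graphs as \emph{matrix-scaled consensus} \cite{trinh}, and a related model with rotated frames appears in \cite{ahn}. It is classical that switching among stable systems can cause instability \cite{liberzon}. The question is whether this happens here, and how little mismatch and variation it takes.

In this paper we show that the improvement is false, and we estimate how much of it can be retained. For a signal that is not exactly standardized, and for any fixed lower bound $p<1$, the tolerated mismatch is \emph{exponentially small in the diameter} on all connected bidirectional graphs of bounded degree whose diameter is much larger than $\log n$. A convergence theorem shows that this order is correct. For a fixed mismatch on a line, ring or square grid, the critical amplitude $1-p$ of the variations is $1/D$, up to a logarithmic factor.

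The examples are built in two steps. First, six sensors on a path are made to apply two transposed shears to their disagreement. This step uses AND--OR amplification, known from monotone formulas \cite{valiant} and from the coin problem for branching programs \cite{bv,stein}. Second, a small bias of the probabilities, accumulated over many hops, makes an arbitrary graph of large diameter imitate these six sensors. Here we adapt the potential theoretic treatment of \emph{metastability} \cite{begk} to matrix gains.

The remainder of the text is arranged as follows. Section~2 recalls the algorithm and defines the tolerance. Section~3 gives conditions for convergence, and Section~4 constructs the divergent examples. Section~5 combines the two and treats particular networks. The lemmas are proved in the Appendix.

\subsection{Notation and some Definitions}

The Euclidean norm is $|\cdot|$. For $v=(v_1,\dots,v_n)$ with $v_i\in\mathbb R^2$, we put $\|v\|=\max_i|v_i|$ and $\osc(v)=\max_{i,j}|v_i-v_j|$. We call $v$ a consensus vector if $\osc(v)=0$. Matrix norms are the induced ones, and $[S,S']=SS'-S'S$. The positive constants $c,C,C_0,C_1,\dots$ depend only on the mean and variance of the signal. Primed constants may depend on the other data, but not on time. Constants without an index may change from line to line.

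We shall use the following elementary bound. Suppose that all products of consecutive matrices from $X_1,\dots,X_\ell$ have norm at most $M\ge1$, and that $\|\tilde X_k-X_k\|\le\eta\le1/(M\ell)$. Expanding in the differences gives
\begin{equation}\label{prod}
\|\tilde X_\ell\cdots\tilde X_1-X_\ell\cdots X_1\|\le M\big((1+M\eta)^\ell-1\big)\le2M^2\ell\eta .
\end{equation}

\section{Problem Formulation and the Algorithm}

Sensor $i$ reads $y_i(t)=\alpha_ix(t)+\beta_i$ and outputs $\hat z_i(t)=[y_i(t)\;\;1]\hat\theta_i(t)$. With unit weights, outages $u_{ij}(t)$ and communication noise $\xi_{ij}(t)$, the algorithm of \cite{ssj} is
\begin{equation}\label{alg}
\hat\theta_i(t+1)=\hat\theta_i(t)+\delta(t)\sum_{j\in\mathcal N_i}u_{ij}(t)\big(\hat z_j(t)+\xi_{ij}(t)-\hat z_i(t)\big)\begin{bmatrix}y_i(t)\\1\end{bmatrix},
\end{equation}
where $\hat\theta_i(0)=[1\;\;0]^T$ and $\mathcal N_i$ is the set of neighbors of $i$. The following assumptions hold throughout.

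\medskip
A1) The graph $\mathcal G$ is connected and has $n\ge3$ nodes, and $j\in\mathcal N_i$ iff $i\in\mathcal N_j$. Its diameter is $D$ and its maximal degree is $\Delta$.

A2) $\{x(t)\}$ is i.i.d., with positive variance and a finite fourth moment.

A3) $u_{ij}(t)\in\{0,1\}$ equals one with a deterministic probability $p_{ij}(t)\in[p,1]$, where $0<p<1$. Each $\{\xi_{ij}(t)\}$ is i.i.d., with zero mean and finite, possibly zero, variance. All the variables $x(t)$, $u_{ij}(t)$, $\xi_{ij}(t)$ are independent.

A4) $\delta(t)>0$, $\sum_t\delta(t)=\infty$ and $\sum_t\delta(t)^2<\infty$.
\medskip

We call $\{p_{ij}(t)\}$ a \emph{schedule}. As in \cite{ssj}, the two directions of a link may have different probabilities. The \emph{mismatch} is
\[
\epsilon=\max_i\max\{|\alpha_i-1|,|\beta_i|\},
\]
and we take $\epsilon\le1/2$. Define
\[
\Lambda_i=\begin{bmatrix}\alpha_i&0\\\beta_i&1\end{bmatrix},\qquad
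R=\begin{bmatrix}E\{x^2\}&E\{x\}\\E\{x\}&1\end{bmatrix},\qquad
S_i=R^{1/2}\Lambda_i\Lambda_i^TR^{1/2}.
\]
Each $S_i$ is symmetric, with $cI\le S_i\le CI$ and $\|S_i-R\|\le C\epsilon$. Let $\lambda_1\le\lambda_2$ be the eigenvalues of $R$.

The vector $\hat\rho_i=\Lambda_i\hat\theta_i$ contains the corrected gain and offset of sensor $i$. In the variables $v_i=R^{1/2}\hat\rho_i$, recursion (\ref{alg}) becomes
\begin{equation}\label{rec}
v(t+1)=(I+\delta(t)A_t)v(t)+\delta(t)e(t).
\end{equation}
Here $A_t=A(w)$ for $w_{ij}=p_{ij}(t)$, where
\[
(A(w)v)_i=S_i(\Gamma(w)v)_i,\qquad(\Gamma(w)v)_i=\sum_{j\in\mathcal N_i}w_{ij}(v_j-v_i).
\]
If $\mathcal F_t$ is generated by all the variables before time $t$, then
\begin{equation}\label{noise}
E\{e(t)|\mathcal F_t\}=0,\qquad E\{|e(t)|^2|\mathcal F_t\}\le C'\big(1+\osc(v(t))^2\big).
\end{equation}
On the time scale $\tau_t=\sum_{r<t}\delta(r)$, the mean of (\ref{rec}) is an Euler scheme for
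\begin{equation}\label{ode}
\dot v=A(w(\tau))v,\qquad w_{ij}(\tau)\in[p,1].
\end{equation}

The network is \emph{robust} if, for all schedules and step sizes, the $\hat\rho_i(t)$ converge to a common random limit in the mean square sense and w.p.1. The \emph{tolerance} $\epsilon^*=\epsilon^*(\mathcal G,p)$ is the supremum of the $\epsilon\le1/2$ for which every choice of sensors with mismatch at most $\epsilon$ gives a robust network.

The network \emph{can be destabilized} if for every step size sequence there is a schedule such that
\begin{equation}\label{div}
\osc(E\{\hat\rho(t)\})\to\infty,\qquad
P\{\sup_t\osc(\hat\rho(t))=\infty\}\ge1-C'\sum_t\delta(t)^2,
\end{equation}
with $C'$ independent of the step sizes. The first relation implies divergence in the mean square sense. The second shows that, for small steps, most sample paths are unbounded.

\section{Convergence Analysis}

The first lemma is a standard stochastic approximation argument.

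\begin{lemma}\label{lem:conv}
Fix a schedule and step sizes, and put $w_{ij}(\tau)=p_{ij}(t)$ on $[\tau_t,\tau_{t+1})$. Suppose that all solutions of (\ref{ode}) satisfy
\[
\osc(v(\tau))\le C'e^{-c'(\tau-\tau')}\osc(v(\tau')),\qquad\tau\ge\tau'\ge0.
\]
Then the $\hat\rho_i(t)$ converge to a common limit in the mean square sense and w.p.1.
\end{lemma}

Let $\lambda_{\mathcal G}$ be the smallest positive eigenvalue of the Laplacian of $\mathcal G$.

\begin{theorem}\label{th:conv}
Under A1)--A4), the network is robust if either
\[
{\rm a)}\;\;\epsilon\le\frac{c}{D^2}\Big(\frac{p}{\Delta-1}\Big)^D,\qquad\text{or}\qquad
{\rm b)}\;\;1-p\le c\sqrt{\lambda_{\mathcal G}/\Delta}.
\]
\end{theorem}
{\bf Proof:} In each case we verify the hypothesis of Lemma~\ref{lem:conv}.

a) Suppose first that every $S_i$ equals $R$. In the eigenbasis of $R$, (\ref{ode}) splits into two scalar systems with generators $\lambda\Gamma(w(\tau))$, $\lambda\in\{\lambda_1,\lambda_2\}$. The transition matrix of each is that of a random walk on $\mathcal G$, run backwards in time.

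Let two such walks move independently until they meet. Their distance decreases by one at rate at least $2\lambda p$, and increases by one at rate at most $2\lambda(\Delta-1)$. Put $b=(\Delta-1)/p$, and define $f(0)=0$ and
\[
f(k)-f(k-1)=\frac1{2\lambda p}\sum_{j=0}^{D-k}b^j,\qquad1\le k\le D.
\]
Before the meeting, $f$ of the distance has drift at most $-1$. Also, $f(D)\le D^2b^{D-1}/(2\lambda p)$. Hence the walks meet within time $h=D^2b^{D-1}/(\lambda_1p)$ with probability at least $1/2$.

Let $\langle v\rangle$ be the larger of the oscillations of the two scalar components. By coupling, it never increases, and it is at least halved over each interval of length $h$. The actual matrices $S_i$ add to $\dot v$ a term of seminorm at most $C\epsilon\Delta\langle v\rangle$. Gronwall's inequality gives
\[
\langle v(\tau)\rangle\le2\exp\big\{(2C\epsilon\Delta-h^{-1}\log2)(\tau-\tau')\big\}\langle v(\tau')\rangle,
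\]
and the rate is negative under a).

b) Let $U(v)=\min_y\sum_i(v_i-y)^TS_i^{-1}(v_i-y)$, with minimizer $y^*$, and let $\mathcal D=\sum_i\sum_{j\in\mathcal N_i}|v_j-v_i|^2$. Then $\sum_i|v_i-y^*|^2\le CU\le C\mathcal D/\lambda_{\mathcal G}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\dot U&=-\mathcal D+2\sum_i\sum_{j\in\mathcal N_i}(w_{ij}-1)(v_i-y^*)^T(v_j-v_i)\\
&\le-\mathcal D+C(1-p)\sqrt{\Delta/\lambda_{\mathcal G}}\;\mathcal D.
\end{align*}
Under b), this is at most $-\mathcal D/2\le-c\lambda_{\mathcal G}U$. \QED

\medskip
\textbf{Remark 1} Suppose that one positive vector $\mu$ satisfies $\mu^T\Gamma(w(\tau))=0$ for all $\tau$. Inserting the weights $\mu_i$ into $U$ gives $\dot U=-\sum_{i,j}\mu_iw_{ij}|v_j-v_i|^2$, so that no small mismatch is needed. This covers constant schedules, as in \cite{ssj}, and symmetric ones.

\section{Divergence Analysis}

From now on we exclude exactly standardized signals:

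\medskip
A5) $(E\{x\},E\{x^2\})\ne(0,1)$.
\medskip

Equivalently, $\lambda_1<\lambda_2$. Put $\bar\lambda=(\lambda_1+\lambda_2)/2$ and $g=(\lambda_2-\lambda_1)/4$. We call a symmetric matrix $S$ \emph{admissible} if $S^{-1}$ lies in a fixed closed ball around $R^{-1}$. The ball is chosen small enough for the following to hold:
\begin{itemize}
\item every admissible matrix has one eigenvalue in $[\lambda_1/2,\bar\lambda-g]$, called slow, and one in $[\bar\lambda+g,2\lambda_2]$, called fast;
\item for any two admissible matrices, the slow eigenspaces make an angle of at most $\pi/4$, and the commutator has norm at most $1/3$.
\end{itemize}
Weighted harmonic means of admissible matrices are admissible. There is $\epsilon_0>0$, depending only on $R$, such that all the $S_i$ are admissible when $\epsilon\le\epsilon_0$.

A \emph{program} is a function $w(\tau)$ on a finite interval, with finitely many constant pieces and all $w_{ij}(\tau)\in[p,1]$. Its \emph{matrix} is the transition matrix of (\ref{ode}) over that interval.

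\begin{lemma}\label{lem:div}
If the $S_i$ do not all commute and some program has a matrix $W$ with $\tr W>2n$, then the network can be destabilized.
\end{lemma}

After an initial segment, the destabilizing schedule repeats this program on the time scale $\tau_t$. It does not depend on the realizations of the signal, noise or outages.

\subsection{Six Sensors on a Path}

Consider six registers $\zeta_1,\dots,\zeta_6\in\mathbb R^2$. For $|a-b|=1$, let $X_{ab}(G)$ be the linear map that replaces $\zeta_a$ by $\zeta_b+G(\zeta_a-\zeta_b)$ and keeps the other registers. If sensor $a$ alone listens to sensor $b$ for time $T$, the result is $X_{ab}(e^{-TS_a})$. The move $X_{ab}(0)$ is called a \emph{copy} and written $a\leftarrow b$.

\begin{lemma}\label{lem:word}
Let $S_3,S_4$ be admissible matrices with $\|[S_3,S_4]\|\ge\omega>0$, and let $n\ge6$. There are $T\in[1,C\log(1/\omega)]$ and a sequence of $\ell\le\omega^{-1}(\log(n/\omega))^C$ moves such that:
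\begin{itemize}
\item[a)] each move is a copy, $X_{34}(e^{-TS_3})$ or $X_{43}(e^{-TS_4})$;
\item[b)] the product of all the moves has trace at least $4n$;
\item[c)] every product of consecutive moves has norm at most $Cn$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{th:six}
Assume A1)--A5) and $\epsilon\le\epsilon_0$. Let $o_1,\dots,o_6$ be the consecutive nodes of a simple path in $\mathcal G$, with $\omega=\|[S_{o_3},S_{o_4}]\|>0$. The network can be destabilized if
\[
p\le\omega\,\big(n\log(1/\omega)\big)^{-C_1}.
\]
\end{theorem}
{\bf Proof:} Apply Lemma~\ref{lem:word} to $S_{o_3}$ and $S_{o_4}$. To realize a move with indices $(a,b)$, set $w_{o_ao_b}=1$ and all other weights to $p$. Hold these weights for time $T$, or for time $T_0=C\log(n/\omega)\ge T$ if the move is a copy.

The links of weight $p$ change the generator by at most $Cnp$. Therefore the transition matrix differs from the desired move, extended by the identity off the path, by at most $\eta=C(npT_0+e^{-\lambda_1T_0/2})$. Choose the constant in $T_0$ large, and then $C_1$ large. By (\ref{prod}), the error of the whole product is at most $Cn^2\ell\eta<1$. The trace of a $2n\times2n$ matrix is at most $2n$ times its norm in absolute value, so $\tr W>4n-2n$. Lemma~\ref{lem:div} applies. \QED

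\subsection{Networks of Large Diameter}

Theorem~\ref{th:six} needs links that are almost switched off. We now obtain the same effect with $p$ arbitrarily close to one. The probabilities are made to encode a potential with six wells, and each well acts as one sensor. Its matrix is a harmonic mean of the $S_i$, and exchange between wells at distance $s$ can be suppressed by a power of $p^s$.

Below, $\tilde O(\eta)$ denotes a quantity of norm at most $n^C\eta$.

\begin{lemma}\label{lem:wells}
Let all the $S_i$ be admissible, and let $o_1,\dots,o_6$ lie in this order on a shortest path, at consecutive distances $s\ge1$. Let $0<\sigma\le n^{-C_0}$ and $p^s\le\sigma^{20}$. For every triple $f=(a,b,\nu)$ with $|a-b|=1$ and $\nu\in\{0,1/n\}$, there are weights $w^f_{ij}\in[p,1]$, a rate $\gamma_f>0$ with $1/\gamma_f=\tilde O(\sigma^{-2})$, an admissible matrix $\bar S_f$, and linear maps $H_f:\mathbb R^{12}\to\mathbb R^{2n}$, $\Pi_f:\mathbb R^{2n}\to\mathbb R^{12}$ of norm at most $C$, such that:
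\begin{itemize}
\item[a)] $\Pi_fH_{f'}=I+\tilde O(\sigma)$ for any two triples $f,f'$;
\item[b)] for $1\le T\le\sigma^{-1/2}$,
\[
\exp\{TA(w^f)/\gamma_f\}=H_fX_{ab}(e^{-T\bar S_f})\Pi_f+\tilde O(T\sigma);
\]
\item[c)] $\bar S_f^{-1}=(M_{ab}+\nu S_{o_a}^{-1})/m_f$, where $M_{ab}$ does not depend on $\nu$ and $1\le m_f\le2n^3$.
\end{itemize}
\end{lemma}

We can now prove the main result. It imposes no condition on the graph away from the chosen path, beyond A1).

\begin{theorem}\label{th:main}
Assume A1)--A5) and $\epsilon\le\epsilon_0$. Let $o_1,\dots,o_6$ lie in this order on a shortest path, at consecutive distances $s\ge1$, with $\omega=\|[S_{o_3},S_{o_4}]\|>0$. The network can be destabilized if
\[
p^s\le(\omega/n)^{C_2}.
\]
The repeated program has duration at most $(n/\omega)^C$.
\end{theorem}
{\bf Proof:} Apply Lemma~\ref{lem:wells} with $\sigma=(\omega/n)^{C_2/20}$. The constants below do not depend on $C_2$, which is chosen last.

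We first make sure that averaging over the wells does not cancel the mismatch. The commutator
\[
[M_{34}+\nu_3S_{o_3}^{-1},\;M_{43}+\nu_4S_{o_4}^{-1}]
\]
is affine in each of $\nu_3$ and $\nu_4$. Its mixed difference over $\{0,1/n\}^2$ is $n^{-2}[S_{o_3}^{-1},S_{o_4}^{-1}]$. For $2\times2$ matrices, $[S^{-1},S'^{-1}]=[S,S']/\det(SS')$. Hence one of the four choices has norm at least $c\omega/n^2$. For that choice, Lemma~\ref{lem:wells}c) gives
\[
\|[\bar S_{(3,4,\nu_3)},\bar S_{(4,3,\nu_4)}]\|\ge c\omega/n^8.
\]

Apply Lemma~\ref{lem:word} to these two matrices. It gives moves $X_1,\dots,X_\ell$ with $\ell\le(n/\omega)^C$ and $T\le C\log(n/\omega)$. Realize the two special moves by Lemma~\ref{lem:wells}b), with the triples $(3,4,\nu_3)$ and $(4,3,\nu_4)$. Realize a copy $a\leftarrow b$ with the triple $(a,b,0)$ and $T=\sigma^{-1/2}$. The $k$-th piece of the resulting program has the matrix
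\[
W_k=H_kX_k\Pi_k+\tilde O(\sigma^{1/2}).
\]

Use (\ref{prod}) first to compare the factors $X_k\Pi_kH_{k-1}$ with $X_k$. By Lemma~\ref{lem:wells}a), products of consecutive matrices $H_kX_k\Pi_k$ then have norm at most $Cn$. Use (\ref{prod}) again to compare these matrices with the $W_k$. For large $C_2$ we obtain
\[
\|W_\ell\cdots W_1-H_\ell X_\ell\cdots X_1\Pi_1\|\le(n/\omega)^C\sigma^{1/2}.
\]
Since also $\Pi_1H_\ell=I+\tilde O(\sigma)$,
\[
\tr(W_\ell\cdots W_1)\ge4n-(n/\omega)^C\sigma^{1/2}>2n.
\]
Lemma~\ref{lem:div} applies. Each of the $\ell$ pieces lasts $\tilde O(\sigma^{-5/2})$, which gives the bound on the duration once $C_2$ is fixed. \QED

\section{Mismatch Tolerance of Particular Networks}

\begin{corollary}\label{cor}
Assume A1)--A5). If $D\ge5$, then
\begin{equation}\label{main}
\frac{c}{D^2}\Big(\frac p{\Delta-1}\Big)^D\le\epsilon^*\le Cn\,p^{cD}.
\end{equation}
If $\mathcal G$ is complete, $n\ge6$ and $p\le1/3$, then
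\begin{equation}\label{complete}
cp/n\le\epsilon^*\le p\,\big(n\log(1/p)\big)^C.
\end{equation}
Both upper bounds hold even if all sensors but one are required to be ideal.
\end{corollary}
{\bf Proof:} The lower bounds are Theorem~\ref{th:conv}a). For the upper bounds, let every sensor except $o_3$ have $(\alpha_i,\beta_i)=(1,0)$, so that its matrix is $R$. If $o_3$ has parameters $(\alpha,\beta)$, then
\[
[S_{o_3},R]=R^{1/2}[\Lambda_{o_3}\Lambda_{o_3}^T,R]R^{1/2},
\]
and the inner commutator has the off-diagonal entry
\[
(\alpha^2-1-\beta^2)E\{x\}-\alpha\beta\,(E\{x^2\}-1).
\]
Take $(\alpha,\beta)=(1+\epsilon,0)$ if $E\{x\}\ne0$, and $(\alpha,\beta)=(1,\epsilon)$ otherwise. By A5), $\omega\ge c\epsilon$.

Theorem~\ref{th:main} with $s=\lfloor D/5\rfloor\ge D/10$ now applies whenever $Cnp^{cD}\le\epsilon\le\epsilon_0$. On the complete graph, Theorem~\ref{th:six} applies whenever $p(n\log(1/p))^C\le\epsilon\le\epsilon_0$. If the relevant interval is empty, the claimed bound follows from $\epsilon^*\le1/2$ after increasing $C$. \QED

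\medskip
\emph{Lines and rings.} Here $\Delta=2$ and $D$ is of order $n$. If $n\ge10$ and $n\log(1/p)\ge C\log n$, then (\ref{main}) gives
\[
cn\log(1/p)\le\log(1/\epsilon^*)\le Cn\log(1/p),
\]
uniformly in both $n$ and $p$.

\emph{Bounded degree.} For fixed $p<1$, bounded $\Delta$ and $D/\log n\to\infty$, we have $\epsilon^*=e^{-\Theta(D)}$. On square grids this is $e^{-\Theta(\sqrt n)}$.

\emph{Complete graphs.} For fixed $n\ge6$ and $p\to0$, (\ref{complete}) determines the exponent exactly: $\epsilon^*=p^{1+o(1)}$.

\emph{Fixed mismatch.} Lines, rings and square grids have $\lambda_{\mathcal G}\ge c/D^2$. By Theorem~\ref{th:conv}b), variations with $1-p\le c/D$ are harmless for every mismatch up to $1/2$. By the proof of Corollary~\ref{cor}, if $D\ge5$ and $1-p\ge C\log(n/\epsilon)/D$, then one sensor with error $\epsilon\le\epsilon_0$ is enough for divergence.

\emph{Random sensors.} Draw the pairs $(\alpha_i,\beta_i)$ independently from a fixed density supported on mismatches at most $\epsilon_0$. The commutator $[S_{o_3},S_{o_4}]$ is a nonzero polynomial in the parameters. Hence $\omega>0$ w.p.1, and its law does not depend on the graph. For fixed $p<1$ and $D/\log n\to\infty$, Theorem~\ref{th:main} shows that the network can be destabilized with probability tending to one.

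\medskip
\textbf{Remark 2} The obstruction belongs to the gradient recursion. Matrix step sizes of least squares type are suggested in \cite[Section~4.3]{ssj} as a way to gain speed. Suppose that node $i$ knows the first two moments of its own reading and multiplies its update by $(\Lambda_i^TR\Lambda_i)^{-1}$. Then every $S_i$ is replaced by $I$, and the proof of Theorem~\ref{th:conv}a) gives convergence for every mismatch and every $p>0$.

\section{Conclusion}

In this paper it has been shown that constant delivery probabilities in the convergence theorem of \cite{ssj} cannot be replaced by a lower bound $p<1$, however close to one. Under A1)--A5), for fixed $p$, bounded degree and $D/\log n\to\infty$, the mismatch that can be guaranteed is $e^{-\Theta(D)}$. The reason is that a long network with slightly asymmetric links can imitate a short network whose links are switched on and off.

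The examples are worst-case ones. Their schedules depend on the network and the step sizes, and the divergence may be slow. The best constant multiplying $D$ in the exponent remains undetermined. Divergence for standardized signals, and the instrumental variable version of the algorithm, have not been treated.

\section{Appendix}

\subsection{Proof of Lemma 1}

Let $J$ be the orthogonal projection onto the complement of the consensus vectors, so that $A_t=A_tJ$. Let $\Psi(r,t)$ be the transition matrix of the mean of (\ref{rec}). Its factors differ from $e^{\delta(t)A_t}$ by matrices of norm $O(\delta(t)^2)$ that vanish on consensus vectors. The hypothesis, A4) and the discrete Gronwall inequality give
\[
\|J\Psi(r,t)\|\le C'e^{-c'(\tau_r-\tau_t)}.
\]
Put $U_t(v)=\sum_{r\ge t}\delta(r)|J\Psi(r,t)v|^2$. Then $U_t(v)\le C'|Jv|^2$. For large $t$ we also have $U_t(v)\ge c'|Jv|^2$, since a step of the mean recursion multiplies $|Jv|^2$ by at least $1-C'\delta(r)$. Moreover,
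\[
U_{t+1}((I+\delta(t)A_t)v)=U_t(v)-\delta(t)|Jv|^2.
\]
By (\ref{noise}), for large $t$,
\[
E\{U_{t+1}(v(t+1))|\mathcal F_t\}\le(1-c'\delta(t))U_t(v(t))+C'\delta(t)^2.
\]
Thus $E\{U_t(v(t))\}\to0$. Adding $C'\sum_{r\ge t}\delta(r)^2$ to $U_t(v(t))$ gives a nonnegative supermartingale, as in \cite{rs}, so it also converges w.p.1. Hence $Jv(t)\to0$ in both senses.

The increments $\Psi(r+1,t)-\Psi(r,t)=\delta(r)A_rJ\Psi(r,t)$ have summable norms, uniformly in $t$. Therefore $\Psi_t=\lim_r\Psi(r,t)$ exists, is uniformly bounded, and satisfies $|\Psi_tv-v|\le C'|Jv|$. The sequence $\Psi_tv(t)$ is a martingale with increments $\delta(t)\Psi_{t+1}e(t)$. It is bounded in $L^2$, so it converges in both senses, and $v(t)$ has the same limit.

\subsection{Proof of Lemma 2}

We work modulo consensus vectors, which every transition matrix fixes. Since $\tr W>2n$, the spectral radius of $W$ on the quotient exceeds one. Write $v=v^++v^-$, where $v^+$ belongs to the invariant subspace of the eigenvalues of maximal modulus and $v^-$ to the complementary one. In this proof $|v|=\max\{|v^+|,|v^-|\}$, with norms on the two subspaces chosen so that
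\[
|Wv^+|\ge r_+|v^+|,\qquad|Wv^-|\le r_-|v^-|,\qquad1<r_-<r_+.
\]
For the open cone $\mathcal C=\{|v^+|>|v^-|\}$ and $\chi=(r_+-r_-)/3$,
\begin{equation}\label{cone}
v\in\mathcal C,\quad|v'-Wv|\le\chi|v|\quad\Longrightarrow\quad v'\in\mathcal C,\quad|v'|\ge r_-|v|.
\end{equation}

\emph{Entering the cone.} Take a vector $v$ that is not a consensus vector. Let $\mathcal U\subset\mathbb R^{2n}$ be spanned by the consensus vectors and all states reachable from $v$ by programs. It is invariant under $A(w)$ for all allowed $w$. Since $p<1$ and $A$ is linear in $w$, it is invariant under the generator of each single link. That generator sends $v$ to the vector whose only nonzero block is $S_i(v_j-v_i)$, at node $i$.

Let $\mathcal U_i\subset\mathbb R^2$ consist of the blocks of the vectors in $\mathcal U$ supported at $i$. Some $\mathcal U_i$ is nonzero. For neighbors $i,j$ we have $S_i\mathcal U_i\subset\mathcal U_i$ and $S_j\mathcal U_i\subset\mathcal U_j$. By invertibility and connectedness, all the $\mathcal U_i$ coincide and are invariant under every $S_j$. Symmetric $2\times2$ matrices with a common eigenvector commute, so $\mathcal U=\mathbb R^{2n}$.

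Thus some program steers $v$ to a state with $v^+\ne0$, and a power of $W$ then steers it into $\mathcal C$. By compactness of the unit sphere, finitely many such initial programs suffice. After decreasing $\chi$, for each $v\ne0$ one of them, with matrix $W_0$, has the ball of radius $2\chi|v|$ around $W_0v$ inside $\mathcal C$.

\emph{The schedule.} Choose $t_0$ so that $\sum_{t\ge t_0}\delta(t)^2$ is below a small constant independent of the step sizes, taking $t_0=0$ if possible. For $t<t_0$ choose probabilities that make $I+\delta(t)A_t$ invertible. This is possible because its determinant is a nonzero polynomial in the weights. The sensors are not all equal, so $v(0)$, and hence $E\{v(t_0)\}$, is nonzero in the quotient.

Let $w(\tau)$ consist of the initial program for $E\{v(t_0)\}$, followed by repetitions of the given program. Put $p_{ij}(t)=w_{ij}(\tau_t-\tau_{t_0})$ for $t\ge t_0$. Let $t_1<t_2<\cdots$ be the first indices at which the successive programs have ended, and put $W_k=W$ for $k\ge1$. Let $b_k$ be the sum of $\delta(t)^2$ over $\max\{t_0,t_k-1\}\le t<t_{k+1}$. Then $\sum_kb_k\le2\sum_{t\ge t_0}\delta(t)^2$.

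\emph{Growth.} Each program has bounded duration and a bounded number of switches. The Euler error is therefore of the order of the largest step:
\[
\|\Psi(t_{k+1},t_k)-W_k\|\le C'\sqrt{b_k}.
\]
By (\ref{cone}), $|E\{v(t_k)\}|$ grows geometrically. Within each interval $[t_k,t_{k+1}]$ the norm of the mean changes by a bounded factor. This proves the first part of (\ref{div}).

Suppose that $t_0=0$. Orthogonality of the martingale differences, (\ref{noise}) and Gronwall's inequality give
\[
E\{|v(t_{k+1})-W_kv(t_k)|^2\,|\,\mathcal F_{t_k}\}\le C'b_k(1+|v(t_k)|^2),
\]
with $C'$ independent of the step sizes. Say that step $k$ fails if this deviation exceeds $\chi|v(t_k)|$. Until the first failure, $|v(t_k)|\ge\min\{1,\chi\}|v(0)|$. By Chebyshev's inequality, the first failure occurs at $k$ with probability at most $C'b_k$. If no step fails, (\ref{cone}) gives geometric growth. Summing over $k$ proves the second part of (\ref{div}). If $t_0>0$, that part is trivial for large $C'$.

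\subsection{Proof of Lemma 3}

\emph{Approximate projections.} Let $L\ge2$ be an integer with $2L\ge e^g$. Put $T=g^{-1}\log(2L)$ and $N=\lceil e^{\bar\lambda T}\rceil\le L^C$. For $a=3,4$ define the symmetric matrices
\[
G_a=e^{-TS_a},\qquad F_a=\big(I-(I-G_a)^N\big)^L.
\]
For the slow eigenvalue $\lambda$ of $S_a$, we have $(1-e^{-T\lambda})^N\le e^{-2L}$. For the fast one, $1-(1-e^{-T\lambda})^N\le Ne^{-T\lambda}\le1/L$. If $Q_a$ is the orthogonal projection onto the slow eigenspace, it follows that
\begin{equation}\label{filter}
0\le F_a\le I,\qquad\|F_a-Q_a\|\le2^{-L}.
\end{equation}
Consider the following sequence of moves, read from left to right, with powers denoting repetition:
\[
\mathsf U_3=\Big(4\leftarrow5;\;\big(3\leftarrow2;\;X_{34}(G_3);\;4\leftarrow3\big)^N;\;2\leftarrow3\Big)^L.
\]
One inner pass multiplies $\zeta_4-\zeta_2$ by $I-G_3$ and leaves $\zeta_3=\zeta_4$. One outer pass therefore multiplies $\zeta_2-\zeta_5$ by $I-(I-G_3)^N$. Thus $\mathsf U_3$ replaces $\zeta_2$ by $\zeta_5+F_3(\zeta_2-\zeta_5)$. It keeps $\zeta_1,\zeta_5,\zeta_6$, and it overwrites $\zeta_3,\zeta_4$ before reading them. Its mirror image $\mathsf U_4$, obtained by $a\mapsto7-a$, replaces $\zeta_5$ by $\zeta_2+F_4(\zeta_5-\zeta_2)$.

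\emph{Two shears.} Put $d=\zeta_6-\zeta_1$ and $Y=F_4(I-F_3)$. After
\[
2\leftarrow1;\;5\leftarrow6;\;\mathsf U_3;\;3\leftarrow2;\;4\leftarrow3;\;5\leftarrow4;\;2\leftarrow1;\;\mathsf U_4
\]
we have $\zeta_5=\zeta_1+Yd$. The copies $4\leftarrow5;\;3\leftarrow4;\;2\leftarrow3;\;1\leftarrow2$ then replace $d$ by $(I-Y)d$. Next,
\[
2\leftarrow1;\;5\leftarrow6;\;\mathsf U_4;\;\mathsf U_3;\;1\leftarrow2
\]
adds $(I-F_3)F_4d=Y^Td$ to $\zeta_1$, where $d$ now has its new value.

Let $\mathsf P$ be the whole sequence. Its output depends only on $\zeta_1$ and $\zeta_6$. It fixes $\zeta_6$ and multiplies $d$ by $Z=(I-Y)^T(I-Y)$. Hence, for $k\ge1$,
\[
\tr\mathsf P^k=2+\tr Z^k\ge\|Z\|^k.
\]

\emph{Expansion.} Let $\vartheta\le\pi/4$ be the angle between the two slow eigenspaces. The norm of $[S_3,S_4]$ is $\sin\vartheta\cos\vartheta$ times the product of the two eigenvalue gaps, so $\sin\vartheta\ge c\omega$. In a suitable orthonormal basis,
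\[
I-Q_4(I-Q_3)=\begin{bmatrix}1&-\sin\vartheta\cos\vartheta\\0&\cos^2\vartheta\end{bmatrix}.
\]
The image of $[1\;\;{-1}]^T$ has squared norm
\[
2+2\sin\vartheta\cos\vartheta-\sin^2\vartheta\ge2+\sin\vartheta/\sqrt2.
\]
By (\ref{filter}), some $L\le C\log(1/\omega)$ gives $1+c\omega\le\|Z\|\le4$. Take the least $k$ with $\|Z\|^k\ge4n$. Then $k\le C\omega^{-1}\log n$ and $\|Z\|^k\le16n$. The sequence $\mathsf P^k$ has at most $CkLN$ moves and satisfies a) and b).

For c), the formulas above show that all powers of the inner and outer passes are bounded by an absolute constant. Any run of consecutive moves is a product of a bounded number of such powers and single moves, and at most one power $\mathsf P^j$ with $j\le k$. The last has norm at most $C\|Z\|^j\le Cn$.

\subsection{Proof of Lemma 4}

Fix $f=(a,b,\nu)$ and omit it from the notation. We take $C_0$ large enough to make all the error terms below small.

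\emph{The weights.} Regard each edge as an interval of length one. Let $O=\{o_1,\dots,o_6\}$, and let $\Sigma$ be the part of the given path between $o_a$ and $o_b$. Put $B=s/5$ and $q=\sigma^{10/s}$, so that $q^B=\sigma^2$ and $q^2\ge p$. Define the 1-Lipschitz potential
\[
V(y)=\min\{2B,\;\dist(y,O),\;\dist(y,o_b)-B,\;\dist(y,\Sigma)+B\}.
\]
It has a well at each $o_k$, a deeper one at $o_b$, and a lowered pass along $\Sigma$. Since the given path is shortest, $V$ has the following properties.
\begin{itemize}
\item[V1)] $V(o_b)=-B$, and $V(o_k)=0$ for $k\ne b$.
\item[V2)] At distance $r$ from $o_k$ we have $V=V(o_k)+r$. This holds for $r\le B$, and for $r\le2B$ if $k\notin\{a,b\}$.
\item[V3)] Every node $i$ is joined to $O$ by a path on which $V\le V(i)$.
\end{itemize}
For V3), follow a shortest path to the set whose term attains the minimum at $i$. If that set is $\Sigma$, continue along $\Sigma$, where $V\le B$. If $V(i)=2B$, any path will do.

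Give the edge $ij$ the conductance $\kappa_{ij}=q^{\max V}$, the maximum being taken over that edge. Put $\mu_i=q^{V(i)}$, except that $\mu_{o_a}=1+\nu$, and define
\[
w_{ij}=\kappa_{ij}/\mu_i.
\]
Since $s\le n$, we have $q\le e^{-1/n}\le1/(1+\nu)$. Hence $p\le q^2\le w_{ij}\le1$. The chain with generator $\Gamma=\Gamma(w)$ is reversible with respect to $\mu$. Write $A=A(w)$.

\emph{Estimates for the chain.} Let $\cp(i,K)$ be $\sum_j\kappa_{ij}$ times the probability that the chain leaving $i$ hits $K$ before returning. This is the effective conductance. It is at most the total conductance of any cut separating $i$ from $K$, and at least the series conductance of any path joining them \cite[Chapter~2]{lp}.

By V3), $\cp(i,O)\ge\mu_i/n$ for $i\notin O$. From any starting node, the expected time spent at $i$ before hitting $O$ is at most $\mu_i/\cp(i,O)\le n$. The expected hitting time of $O$ is thus at most $n^2$.

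Let $h_k(i)$ be the probability that the chain started at $i$ first hits $O$ at $o_k$. It does not depend on $\nu$. Decomposing into excursions from $i\notin O$ gives
\begin{equation}\label{renewal}
\mu_ih_k(i)\le\mu_i\frac{\cp(i,o_k)}{\cp(i,O)}\le n\,\cp(i,o_k).
\end{equation}
Let $\mathcal B_k(r)$ be the set of nodes within distance $r$ of $o_k$. Each edge leaving it contains a point at distance exactly $r$ from $o_k$. For the radii in V2), the conductance of this cut is therefore at most
\begin{equation}\label{cut}
n^2q^{V(o_k)+r}.
\end{equation}
Using (\ref{cut}) in (\ref{renewal}), with $r=B/2$ and $r=B$ respectively, we get
\begin{equation}\label{local}
\begin{aligned}
\mu_ih_k(i)&\le n^3\sigma\mu_{o_k}&&\text{for }i\notin\mathcal B_k(B/2),\\
h_l(i)&\le n^3\sigma&&\text{for }i\in\mathcal B_k(B/2),\;l\ne k.
\end{aligned}
\end{equation}

For $k\ne l$ put $\bar\kappa_{kl}=\mu_{o_k}(\Gamma h_l)(o_k)\ge0$. Reversibility gives $\bar\kappa_{kl}=\bar\kappa_{lk}$, and $\sum_{l\ne k}\bar\kappa_{kl}=\cp(o_k,O\setminus\{o_k\})$. By (\ref{cut}), this sum is at most $n^2\sigma^4$ for $k\notin\{a,b\}$, and at most $n^2\sigma^2$ for $k=a$. The path $\Sigma$ shows that it is at least $\sigma^2/n$ for $k=a$. Since $\mu_{o_b}=\sigma^{-2}$, it follows that
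\begin{equation}\label{rates}
\frac{\sigma^2}{2n}\le\bar\kappa_{ab}\le n^2\sigma^2,\qquad
\frac{\bar\kappa_{kl}}{\mu_{o_k}}\le n^2\sigma^4\quad\text{for }(k,l)\ne(a,b).
\end{equation}

\emph{Parts a) and c).} Define
\[
m_k=\sum_i\mu_ih_k(i),\qquad M_k=\sum_i\mu_ih_k(i)S_i^{-1},
\]
\[
(H\zeta)_i=\sum_kh_k(i)\zeta_k,\qquad(\Pi v)_k=M_k^{-1}\sum_i\mu_ih_k(i)S_i^{-1}v_i.
\]
Both maps have norm at most $C$ and preserve constant block vectors. Put $m_f=m_a$, $\bar S=m_aM_a^{-1}$ and $\gamma=\bar\kappa_{ab}/m_a$. The matrix $\bar S$ is a harmonic mean, so it is admissible.

The parameter $\nu$ only adds $\nu S_{o_a}^{-1}$ to $M_a$. Since $\cp(i,o_a)\le n$, (\ref{renewal}) gives $1\le m_a\le2n^3$. This proves c). Together with (\ref{rates}), it also gives $\sigma^2/(4n^4)\le\gamma\le n^2\sigma^2$.

By (\ref{local}), the $k$-th block of $\Pi_f$ puts weight $\tilde O(\sigma)$ outside $\mathcal B_k(B/2)$. Inside this set, $(H_{f'}\zeta)_i=\zeta_k+\tilde O(\sigma)\|\zeta\|$ for every triple $f'$. This proves a).

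\emph{Part b).} The functions $h_k$ are harmonic off $O$. By reversibility,
\begin{equation}\label{reduce}
(\Pi Av)_k=M_k^{-1}\sum_{l\ne k}\bar\kappa_{kl}(v_{o_l}-v_{o_k}).
\end{equation}
Also, $AH\zeta$ vanishes off $O$, and its block at $o_k$ is $\mu_{o_k}^{-1}S_{o_k}\sum_{l\ne k}\bar\kappa_{kl}(\zeta_l-\zeta_k)$. By (\ref{rates}), both $\Pi A$ and $AH$ are $\tilde O(\sigma^2)$. For the bounded projection $\mathcal P=H(\Pi H)^{-1}\Pi$ we therefore have
\[
A_0:=(I-\mathcal P)A(I-\mathcal P)=A+\tilde O(\sigma^2).
\]

The hitting time bound and Dynkin's formula give, for every real or complex $v$,
\[
\|v-H(v|_O)\|\le n^2\|\Gamma v\|\le Cn^2\|Av\|.
\]
If $\Pi v=0$, applying $\Pi$ and using a) bounds $\|v|_O\|$, and hence $\|v\|$, by $Cn^2\|Av\|$. Thus $A_0$ vanishes on the range of $\mathcal P$ and has an inverse of norm at most $Cn^2$ on $\ker\Pi$. On a circle of radius $c/n^2$ around the origin, its resolvent has norm at most $Cn^2$. Integrating the resolvent identity over this circle shows that the corresponding spectral projection of $A$ is
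\[
\mathcal P'=\mathcal P+\tilde O(\sigma^2).
\]
In particular, $\mathcal P'$ has rank 12.

The matrix $A$ is self-adjoint and nonpositive for the inner product $\sum_i\mu_iv_i^TS_i^{-1}v_i'$, and $\sigma^4\le\mu_i\le\sigma^{-2}$. Hence, for $\tau\ge1/\gamma\ge(n\sigma)^{-2}$,
\begin{equation}\label{fast}
\|e^{\tau A}(I-\mathcal P')\|\le C\sqrt n\,\sigma^{-3}e^{-c\tau/n^2}\le\sigma.
\end{equation}

On the range of $\mathcal P'$, the map $\Pi$ has the inverse $H'=\mathcal P'H(\Pi\mathcal P'H)^{-1}=H+\tilde O(\sigma)$. Therefore
\begin{equation}\label{slow}
e^{\tau A}\mathcal P'=H'e^{\tau\Pi AH'}\Pi\mathcal P',\qquad\Pi\mathcal P'=\Pi+\tilde O(\sigma^2).
\end{equation}
Let $K$ be the generator with $(K\zeta)_a=\bar S(\zeta_b-\zeta_a)$ and all other blocks zero. Then $e^{TK}=X_{ab}(e^{-T\bar S})$, which has norm at most two. By (\ref{rates}) and (\ref{reduce}),
\[
\Pi AH'=\gamma K+\tilde O(\sigma^3)=\gamma\big(K+\tilde O(\sigma)\big).
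\]
For $\tau=T/\gamma$ and $1\le T\le\sigma^{-1/2}$, variation of constants gives $e^{\tau\Pi AH'}=e^{TK}+\tilde O(T\sigma)$. Substituting this into (\ref{slow}) and adding (\ref{fast}) proves b).

\end{document}
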